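# An Exact Qualitative Likelihood Principle

Claude

*Autonomous unpublished manuscript*

## 1 The Likelihood Principle

The **likelihood principle** (LP) says that two outcomes $A$ and $B$ carry the same evidence if there is a $c>0$ with $P_\theta(A)=c\,P_\theta(B)$ for every hypothesis $\theta$ [Birnbaum, 1962]. The manuscript *Qualitative, Objective Likelihoodism* [QUOL] measures the objectivity of such a principle by the community of agents who must accept it. For Bayesians, LP is exact: they all update alike on two outcomes just when the likelihoods are proportional.

Theorem 5 of [QUOL] extends one half of that fact to agents whose beliefs are merely comparative and possibly non-additive. Its author notes two shortcomings. The converse is false, and the theorem covers only one experiment. Finding necessary conditions, for the various subsets of the coherence axioms, is left open. So when, exactly, must such agents agree that two outcomes are equivalent?

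In this paper, I address that question for every subset of the axioms that contains the ones used in Theorem 5. The answer turns on a single axiom, additivity.

Without additivity, there is an exact principle (Theorem 1). Two outcomes are equivalent if and only if they rule out the same hypotheses and are connected in both directions by finitely many moves of three elementary kinds. The moves mention only shared likelihood comparisons. The outcomes may come from different experiments, and no richness, finiteness or numerical representability is assumed. The condition of Theorem 5 is a special case with two moves, and no fixed number of moves suffices (Theorem 2).

With additivity, deciding equivalence is coNP-complete, even for two hypotheses and ordinary numerical likelihoods (Theorem 4). Thus, unless P = NP, these communities have an exact and efficiently checkable likelihood principle precisely when additivity is *not* required.

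Section two describes the agents, and section three states the results. Proofs are in the appendix.

## 2 Intersubjectivity and Evidential Equivalence

### 2.1 Experiments and Shared Likelihoods

Let $\Theta$ be a set of at least two simple hypotheses, and fix a collection of experiments. Each experiment $\mathbb E$ has a sample space $\Omega_{\mathbb E}$ and an algebra of subsets of it, its **outcomes**. Its **events** form an algebra on $\Delta_{\mathbb E}=\Theta\times\Omega_{\mathbb E}$. This algebra contains the hypotheses $H\times\Omega_{\mathbb E}$ and the outcomes $\Theta\times X$, written $H$ and $X$, and every section of an event is an outcome. Any of these sets may be infinite. I usually omit the subscript $\mathbb E$.

Write $X\theta$ for $\{\theta\}\times X$, and call such events **pure**. The community shares two things:

- a list of the pure events that are **null**, which includes no event $\Omega\theta$;
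- a weak order $\sqsubseteq$, with ties written $\equiv$, on the **pure conditionals** $X\theta|Y\theta$, where $X\subseteq Y$ and $Y\theta$ is non-null.

I abbreviate $X\theta|\Omega\theta$ by $X|\theta$. The **support** of an outcome $X$ is the set of $\theta$ for which $X\theta$ is non-null.

Like Mayo-Wilson and Saraf [2020], I let $\sqsubseteq$ compare conditional likelihoods. In [QUOL], $\sqsubseteq$ compares only the likelihoods $X|\theta$, and Theorem 5 adds shared judgments of independence as a separate hypothesis. Theorem 3 below treats communities that share only the unconditional comparisons.

### 2.2 Coherence

An **agent** consists of a family of null events and a relation $\le$ on the conditionals $A|B$, where $A$ and $B$ belong to one experiment and $B$ is non-null. Conditionals from different experiments may be compared. Ties are written $\sim$. A **chain** is a triple $C\subseteq B\subseteq A$ of non-null events. The axioms below derive from Krantz et al. [1971] and are numbered as in [QUOL].

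**C0.** The agent's null pure events, and her ordering of pure conditionals, are the shared ones. Also $H|\Delta_{\mathbb E}\sim H|\Delta_{\mathbb F}$ for all $H\subseteq\Theta$ and all experiments $\mathbb E,\mathbb F$.

**C1.** $\le$ is total and transitive.

**C2.** $\emptyset$ is null, $\Delta$ is not, and subevents of null events are null. The conditionals $A|B$ with $A\cap B$ null are tied and lie strictly below all others.

**C3.** (A) $A|A\sim B|B$. (B) $A|B\le\Delta|\Delta$.

**C4.** $A\cap B|B\sim A|B$.

**C5.** If $A\cap B=A'\cap B'=\emptyset$, $A|C\le A'|C'$ and $B|C\le B'|C'$, then $A\cup B|C\le A'\cup B'|C'$.

**C6.** For two chains, if $B|A\le C'|B'$ and $C|B\le B'|A'$, then $C|A\le C'|A'$.

**C6′.** For two chains, if $B|A\le B'|A'$ and $C|B\le C'|B'$, then $C|A\le C'|A'$.

**C7.** There is no infinite sequence $A_1\subseteq A_2\subseteq\cdots$ whose conditionals $A_n|A_{n+1}$ are all tied and strictly below $\Delta|\Delta$.

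In C5, C6 and C6′, the conclusion is strict if either premise is.

The second clause of C0 says that the prior does not depend on the experiment; it is vacuous if there is only one. I have also adjusted the treatment of null events. As printed in [QUOL], the strict clause of C6′ fails for ordinary probabilities when $C=C'=\emptyset$. I therefore state C6 and C6′ for non-null events, and I state C2 for every supposition rather than for $\Delta$ alone.

Throughout, $\mathcal C$ is a set of these axioms containing **C0, C1, C2, C4 and C6′**, the axioms of Theorem 5. A **$\mathcal C$-agent** is an agent satisfying $\mathcal C$. I assume that at least one exists, since otherwise agreement is vacuous.

Following [QUOL], say that outcomes $A$ and $B$ with nonempty supports are **$\mathcal C$-evidentially equivalent** if, for every $\mathcal C$-agent and all $\theta,\eta\in\Theta$,
$$\theta|A\le\eta|A\iff\theta|B\le\eta|B .$$

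## 3 Exact Qualitative Likelihoodism

### 3.1 The Principle

Numerically, LP asks whether $P_\theta(A)/P_\eta(A)=P_\theta(B)/P_\eta(B)$. A comparative ordering cannot name these ratios. It can, however, recognize certain changes to $X$ and $Y$ that do not decrease $P_\theta(X)/P_\eta(Y)$.

Fix distinct $\theta$ and $\eta$. A **pair** $(X,Y)$ consists of two outcomes, from any experiments, with $X\theta$ and $Y\eta$ non-null. There is a **move** from $(X,Y)$ to $(X',Y')$ in each of three cases.

- **Replacement:** $X|\theta\sqsubseteq X'|\theta$ and $Y'|\eta\sqsubseteq Y|\eta$.
- **Narrowing:** $X'\subseteq X$, $Y'\subseteq Y$, and $Y'\eta|Y\eta\sqsubseteq X'\theta|X\theta$.
- **Widening:** $X\subseteq X'$, $Y\subseteq Y'$, and $X\theta|X'\theta\sqsubseteq Y\eta|Y'\eta$.

A **$\theta\eta$-path** is a finite sequence of moves. A move whose comparisons are ties can be reversed.

**Qualitative Likelihood Principle (QLP):** $A$ and $B$ are equivalent if they have the same support and, for all distinct $\theta,\eta$ in that support, there are $\theta\eta$-paths from $(A,A)$ to $(B,B)$ and back.

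**Theorem 1** *Outcomes that are equivalent by QLP are $\mathcal C$-evidentially equivalent. If $\mathcal C$ omits C5, the converse also holds.*

In particular, adding any of C3, C6 and C7 to the axioms of Theorem 5 creates no new equivalences.

**Example 1:** Theorem 5 of [QUOL] assumes outcomes $C_\theta$ such that (1) $A|\theta\equiv B\cap C_\theta|\theta$, (2) $C_\theta$ is independent of $B$ given $\theta$, and (3) the likelihoods $C_\theta|\theta$ are all tied. I take those likelihoods to be non-null, and I read (2) as its proof does: $C_\theta|B\theta\sim C_\theta|\theta$. Then $A$ and $B$ have the same support, and
$$(B,B)\leftrightarrow(B\cap C_\theta,\,B\cap C_\eta)\leftrightarrow(A,A)$$
is a reversible narrowing followed by a reversible replacement.

**Example 2:** Suppose $\sqsubseteq$ comes from numerical likelihoods. Moves never decrease $P_\theta(X)/P_\eta(Y)$, so QLP requires proportional likelihoods. Conversely, let $A$ and $B$ have proportional likelihoods in an experiment that also records an independent toss of a fair coin, with results $T_0,T_1$. The pairs $(X,X)$, as $X$ runs through
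$$A,\quad A\cap T_0,\quad (A\cap T_0)\cup(B\cap T_1),\quad B\cap T_1,\quad B,$$
form a reversible path. Here, then, QLP is exactly LP. The coin is borrowed from the argument of Birnbaum [1962].

The closest earlier result is Theorem 2 of Mayo-Wilson and Saraf [2020]. For additive agents and finite $\Theta$, it derives the stronger conclusion $H|A\sim H|B$ from the conditions of Example 1, but those conditions remain merely sufficient. Mayo-Wilson [n.d.] proves a qualitative version of Birnbaum's theorem. The idea of reaching LP by iterating local relations appears in Evans [2013], who shows, following Evans et al. [1986], that numerical LP is the equivalence relation generated by conditionality. That argument constructs new experiments, whereas Theorem 1 uses only those given. I know of no earlier necessary and sufficient condition for non-additive agents that is free of richness assumptions.

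### 3.2 Can the Principle Be Simplified?

One might hope that short paths suffice, or that repeated use of Theorem 5 does. Neither is true.

**Theorem 2** *For every $n\ge 2$, there is a single finite experiment, with two hypotheses and positive numerical likelihoods, containing outcomes $A$ and $B$ such that:*

1. *$A$ and $B$ are $\mathcal C$-evidentially equivalent for every $\mathcal C$;*
2. *every path from $(A,A)$ to $(B,B)$ has at least $n-1$ moves;*
3. *no sequence of applications of the conditions of Example 1 links $A$ to $B$.*

Nor can one dispense with shared conditional likelihoods. Without them, only the obvious equivalences survive.

**Theorem 3** *Suppose $\mathcal C$ omits C5, and weaken C0 so that the only shared comparisons are those among the likelihoods $X|\theta$. Assume that the likelihoods $\Omega|\theta$ are all tied, and that $X\subseteq Y$ implies $X|\theta\sqsubseteq Y|\theta$. Then $A$ and $B$ are $\mathcal C$-evidentially equivalent if and only if they have the same support $S$ and either*

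1. *$A|\theta\equiv B|\theta$ for all $\theta\in S$, or*
2. *$A|\theta\equiv A|\eta$ and $B|\theta\equiv B|\eta$ for all $\theta,\eta\in S$.*

### 3.3 Additivity

Additive agents lie between two communities with tractable principles: the non-additive agents, who have QLP, and the Bayesians, who have LP. They have no such principle of their own, unless P = NP.

**Theorem 4** *Consider the problem of deciding $\mathcal C$-evidential equivalence when the shared likelihoods are given as a finite table of comparisons.*

1. *If $\mathcal C$ omits C5, the problem is solvable in polynomial time.*
2. *If $\mathcal C$ contains C5, the problem for two hypotheses is coNP-complete. It remains so when every sample space has three points, $\sqsubseteq$ comes from positive rational likelihoods, and the two outcomes have proportional likelihood functions.*

Theorem 5 and QLP both certify equivalence by exhibiting a few outcomes that stand in specified relations. By part 2, no principle with polynomially long, efficiently checkable certificates is exact for additive agents, unless NP = coNP.

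Theorem 4 should be distinguished from the complexity results of Ibeling et al. [2023], which concern satisfiability by numerical probability measures. Here the agents need not be representable, and the shared ordering is already total and numerically consistent. The main task is to construct a dissenting agent who obeys all the axioms. I do so by breaking the ties of a numerical measure, a device in the spirit of Kraft et al. [1959].

## 4 Conclusions and Future Research

QLP removes both of the stated shortcomings of Theorem 5, and Theorem 4 locates the point at which principles of its kind cease to be exact.

Two questions remain. First, the hardness proof uses many small experiments. I have not determined the complexity of the additive problem for a single experiment. Second, the dissenters built for Theorem 1 are coarse: they give the same prior standing to all events that are possible under two or more hypotheses. The axioms permit this. Is there a natural axiom, weaker than additivity, that excludes such agents and leaves QLP exact?

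## References

Allan Birnbaum. On the foundations of statistical inference. *Journal of the American Statistical Association*, 57(298):269–306, 1962.

Michael Evans. What does the proof of Birnbaum's theorem prove? *Electronic Journal of Statistics*, 7:2645–2655, 2013.

Michael Evans, D. A. S. Fraser, and Georges Monette. On principles and arguments to likelihood. *Canadian Journal of Statistics*, 14(3):181–199, 1986.

Duligur Ibeling, Thomas Icard, Krzysztof Mierzewski, and Milan Mossé. Probing the quantitative–qualitative divide in probabilistic reasoning. arXiv:2307.05659, 2023.

Charles H. Kraft, John W. Pratt, and Abraham Seidenberg. Intuitive probability on finite sets. *Annals of Mathematical Statistics*, 30:408–419, 1959.

David H. Krantz, R. Duncan Luce, Patrick Suppes, and Amos Tversky. *Foundations of Measurement*, volume I. Academic Press, 1971.

Conor Mayo-Wilson. A qualitative generalization of Birnbaum's theorem. Preprint, n.d.

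Conor Mayo-Wilson and Aditya Saraf. Qualitative robust Bayesianism and the likelihood principle. arXiv:2009.03879, version of September 2020.

[QUOL] *Qualitative, Objective Likelihoodism*. Manuscript.

Thomas J. Schaefer. The complexity of satisfiability problems. In *Proceedings of the Tenth ACM Symposium on Theory of Computing*, pages 216–226, 1978.

## 5 Appendix

### 5.1 Qualitative LP

A **ranking** is a weak order $\preceq$ on the non-null pure events with two properties.

**R1.** For each $\theta$, the events $\Omega_{\mathbb E}\theta$ of the various experiments are tied.

**R2.** If $C\subseteq B$, $C'\subseteq B'$, $B\preceq B'$ and $C|B\sqsubseteq C'|B'$, then $C\preceq C'$, strictly so if either comparison is strict.

By R1, R2 and totality, every ranking satisfies
$$X\theta\preceq Y\theta\iff X|\theta\sqsubseteq Y|\theta.\tag{1}$$

**Lemma 1** *Every $\mathcal C$-agent induces a ranking, defined by $B\preceq B'$ iff $B|\Delta\le B'|\Delta$. If $\theta$ and $\eta$ are in the support of $A$, then $\theta|A\le\eta|A$ iff $A\theta\preceq A\eta$.*

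**Proof:** R1 is part of C0. R2 follows from C0 and from C6′ for the chains $C\subseteq B\subseteq\Delta$ and $C'\subseteq B'\subseteq\Delta$.

The second claim is essentially Lemma 1 of [QUOL]. Apply C6′ to $A\theta\subseteq A\subseteq\Delta$ and $A\eta\subseteq A\subseteq\Delta$. By C4, whichever of $<$, $\sim$, $>$ holds between $\theta|A$ and $\eta|A$ also holds between $A\theta|\Delta$ and $A\eta|\Delta$. □

**Lemma 2** *If $\mathcal C$ omits C5, every ranking is induced by a $\mathcal C$-agent.*

**Proof:** Let $\preceq$ be a ranking, and let $\le_0$ be any $\mathcal C$-agent. Call an event $A$ *null*, *local* or *spread* according as none, exactly one, or more than one of the pure events $A\cap\theta$ is non-null. If $A$ is local, let $A^*$ be its non-null pure part. If $A$ is spread, let $A^*=\Delta$. Supersets of spread events are spread, and $C\subseteq B$ implies $C^*\subseteq B^*$ for non-null events.

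Identify $A|B$ with $C|B$, where $C=A\cap B$. Arrange these conditionals in three tiers, each strictly below the next:

- *zero*, if $C$ is null; these are all tied;
- *low*, if $C$ is local and $B$ is spread; these are ordered as $\preceq$ orders $C^*$;
- *high*, if $C$ and $B$ are both local or both spread; these are ordered as $\le_0$ orders $C^*|B^*$.

This agent satisfies C1, C2 and C4. She induces $\preceq$, because $\Delta$ is spread. She agrees with $\le_0$ on pure conditionals. The second clause of C0 is trivial for empty $H$, follows from R1 for singletons, and is inherited from $\le_0$ for larger $H$. She also inherits C3A and C3B whenever $\le_0$ satisfies them.

For C6 and C6′, call $C|B$ and $B|A$ the *links* of a chain. Either both links and $C|A$ are high, or exactly one link is low and $C|A$ is low. Call the chain high or low accordingly. Assume the premises of the axiom.

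If the unprimed chain is high, the premises force the primed chain to be high, and we apply the axiom for $\le_0$ to the starred chains. If only the primed chain is high, the conclusion holds strictly. So suppose both chains are low. The high link of the unprimed chain must then be compared with the high link of the primed chain.

For C6′, this means that $B$ and $B'$ are both local or both spread. In the first case the conclusion is R2 for the starred events. In the second, $B|A\sim B'|A'$, and the conclusion restates the other premise.

For C6, it means that exactly one of $B$ and $B'$ is local. We need only consider the case in which $\le_0$ satisfies C6. Then $D|D\sim_0\Delta|\Delta$ for every non-null pure $D$, since otherwise C6 for the chains $D\subseteq D\subseteq\Delta$ and $D\subseteq\Delta\subseteq\Delta$ would give $D|\Delta<_0D|\Delta$. Hence, by R2, a link $C|B$ between local events compares with $\Delta|\Delta$ exactly as $C^*$ compares with $B^*$. So the premises say $C^*\preceq B^*\preceq C'^*$ if $B$ is local, and $C^*\preceq B'^*\preceq C'^*$ if $B'$ is local. Transitivity gives the conclusion, including strictness.

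Finally, consider a sequence violating C7, and drop its first term so that all terms are non-null. A spread term would be followed by another, producing a link tied with $\Delta|\Delta$. So all terms are local, and the starred sequence violates C7 for $\le_0$. □

**Lemma 3** *Fix $\theta\ne\eta$, and let $K$ be a set of pairs that no move leaves. There is a ranking in which $Y\eta\prec X\theta$ for pairs $(X,Y)\in K$, and $X\theta\prec Y\eta$ for all other pairs.*

**Proof:** Within each hypothesis, use the ranking induced by some $\mathcal C$-agent. Compare events in $\theta$ with events in $\eta$ as prescribed. Treat $\{\theta,\eta\}$ as one block and every other hypothesis as its own block. Compare events in different blocks by a fixed linear order of the blocks.

The relation is total. A failure of transitivity would be a cycle of one of the forms
$$Y\eta\prec X\theta\preceq X'\theta\prec Y\eta,\qquad X\theta\prec Y'\eta\preceq Y\eta\prec X\theta .$$
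By (1), either gives a replacement that leaves $K$. So the relation is a weak order.

R1 is inherited. So is R2 when $B$ and $B'$ lie in one hypothesis, and R2 is immediate when they lie in different blocks. Two cases remain.

If $B=Y\eta$ and $B'=X\theta$, then $(X,Y)\in K$. Write $C=Y'\eta$ and $C'=X'\theta$. The premise $C|B\sqsubseteq C'|B'$ gives a narrowing from $(X,Y)$ to $(X',Y')$. Hence $(X',Y')\in K$ and $C\prec C'$.

If $B=X'\theta$ and $B'=Y'\eta$, then $(X',Y')\notin K$. Write $C=X\theta$ and $C'=Y\eta$. The premise gives a widening from $(X,Y)$ to $(X',Y')$. Hence $(X,Y)\notin K$ and $C\prec C'$. □

**Proof of Theorem 1:** Take any $\mathcal C$-agent. Let $s(X,Y)$ be $1$, $0$ or $-1$ according as her ranking puts $X\theta$ above, level with, or below $Y\eta$. No move from $(X,Y)$ to $(X',Y')$ decreases $s$:

- For a replacement, this follows from (1).
- For a narrowing, R2 shows that $Y\eta\preceq X\theta$ implies $Y'\eta\preceq X'\theta$, and likewise for $\prec$.
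- For a widening, R2 shows that $X'\theta\preceq Y'\eta$ implies $X\theta\preceq Y\eta$, and likewise for $\prec$.

Paths in both directions therefore give $s(A,A)=s(B,B)$. By Lemma 1, the agent orders the common support alike given $A$ and given $B$. By C2, all other hypotheses are tied strictly below it in both cases.

For the converse, suppose that $\mathcal C$ omits C5 and that the condition in QLP fails.

If the supports differ, say $\theta$ is in that of $A$ but not that of $B$, pick $\eta$ in the support of $B$. Apply Lemmas 3 and 2 with $K$ the set of all pairs. The resulting agent has $\eta|A<\theta|A$, whether or not $A\eta$ is null. But $\theta|B<\eta|B$ by C2.

Otherwise, after exchanging $A$ and $B$ if necessary, there are $\theta,\eta$ in the common support with no $\theta\eta$-path from $(A,A)$ to $(B,B)$. Let $K$ be the set of pairs reachable from $(A,A)$. Lemmas 3, 2 and 1 yield a $\mathcal C$-agent with $\eta|A<\theta|A$ and $\theta|B<\eta|B$. □

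### 5.2 Limits to Simplification

**Proof of Theorem 2:** Let $\Omega=\{0,1,2\}^n$, $U_i=\{\omega:\omega_i\ge1\}$ and $V_i=\{\omega:\omega_i=2\}$. Choose algebraically independent numbers $1>x_0>\dots>x_n>0$ and $0<\rho<1$, and require
$$P_\theta(U_i)=x_{i-1},\quad P_\theta(V_i)=x_i,\quad P_\eta(U_i)=\rho x_{i-1},\quad P_\eta(V_i)=\rho x_i .$$
Positive product measures meet these requirements. Extend the indicators of $\Omega$, the $U_i$ and the $V_i$ to a basis of $\mathbb Q^\Omega$. Perturb both measures, keeping the requirements and positivity, so that the expectations of the added basis functions, together with $\rho$ and the $x_i$, are algebraically independent.

Let $A=U_1$ and $B=V_n$. The pairs $(X,X)$ for $X=U_1,V_1,U_2,\dots,V_n$ form a reversible path. Theorem 1 gives claim 1.

Suppose $P_\eta(Y)=\lambda P_\theta(X)>0$ with $\lambda\in\{1,\rho\}$. By algebraic independence, the indicator of $X$ involves no added basis function, so it is a sum of functions of single coordinates. It takes at most two values, so it depends on at most one coordinate. Comparing the remaining coefficients shows that $X=\Omega$ if $\lambda=1$, and that $X\in\{U_i,V_i,U_i\setminus V_i\}$ for some $i$ if $\lambda=\rho$.

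The case $\lambda=1$ shows that the conditions of Example 1 hold only with $C_\theta=C_\eta=\Omega$. They therefore link only outcomes with identical likelihoods, which proves claim 3.

Along any path from $(A,A)$ to $(B,B)$, the ratio $P_\theta(X)/P_\eta(Y)$ never decreases, and it begins and ends at $1/\rho$. So it is constant, and the case $\lambda=\rho$ assigns an index $i$ to each $X$ on the path. Narrowing and widening preserve the index, since such outcomes with different indices are never nested. A replacement that preserves the ratio preserves $P_\theta(X)$, so it changes the index by at most one. This proves claim 2. □

**Proof of Theorem 3:** For sufficiency, apply Theorem 1 to each agent's own ordering of pure conditionals. Condition 1 gives a reversible replacement. Condition 2 gives a reversible path from $(A,A)$ to $(B,B)$ through the pairs $(\Omega,\Omega)$ of their experiments.

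For necessity, form the rational vector space whose basis consists of the tie classes $[X|\theta]$ of non-null likelihoods and one further vector $\top$. Order the basis by $\sqsubseteq$, with $\top$ highest. Call a vector positive if its coefficient on the highest basis vector occurring in it is positive.

Choose any vectors $\pi_\theta$ in the span of the classes. In the terminology of Lemma 2, put $m(D)=\pi_\theta+[X|\theta]$ if $D$ is local with $D^*=X\theta$, and $m(D)=\top$ if $D$ is spread. Put the zero conditionals at the bottom, and order the other conditionals $C|D$ by $m(C\cap D)-m(D)$.

The weakened C0 holds because the classes $[\Omega|\theta]$ coincide. Since $m$ is monotone and its differences add along chains, C1–C4, C6 and C6′ hold. A violation of C7 would yield basis vectors with $u-v=v-w\ne0$, which is impossible. So this is a $\mathcal C$-agent.

Suppose $\theta$ is in the support of $A$ but not that of $B$, and $\eta$ is in the support of $B$. Choose the $\pi$'s so that $\eta|A\le\theta|A$. As $\theta|B<\eta|B$, equivalence fails.

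Now suppose the supports agree but conditions 1 and 2 fail. Then $[A|\theta]-[B|\theta]$ is not constant on $S$: a zero constant would give condition 1, and a nonzero constant would give condition 2. Take $\theta,\eta$ at which it differs, and choose the $\pi$'s so that $m(A\theta)=m(A\eta)$. Then $m(B\theta)\neq m(B\eta)$, so the agent ties $\theta$ and $\eta$ given $A$ but not given $B$. □

### 5.3 Additive Agents

I use the NP-completeness of not-all-equal 3-satisfiability [Schaefer, 1978]. An instance is a list of clauses of three literals. It is *satisfiable* if some assignment gives every clause both a true and a false literal.

Consider a finite system of ordered triples of variables. A **solution** gives each variable a sign $s(v)\in\{-1,0,1\}$ so that, for each triple $(v_1,v_2,v_3)$, some two reals with signs $s(v_1)$ and $s(v_2)$ have a sum with sign $s(v_3)$.

**Lemma 4** *From an instance one can compute, in polynomial time, a system with variables $\alpha,\beta$ such that:*

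1. *if the instance is satisfiable, there is a solution without zeros in which $s(\alpha)\neq s(\beta)$;*
2. *if any solution has $s(\alpha)\ne s(\beta)$, the instance is satisfiable.*

**Proof:** The variables are $\alpha,\beta,p,q$ and the literals. The triples are:

- $(\alpha,q,\beta)$ and $(\beta,p,\alpha)$;
- $(x,\bar x,p)$ and $(x,\bar x,q)$ for each Boolean variable $x$;
- $(\ell_1,\ell_2,\bar\ell_3)$ for each clause $(\ell_1,\ell_2,\ell_3)$.

For claim 1, give the sign $1$ to $\alpha$, $p$ and the true literals, and $-1$ to the rest.

For claim 2, we may negate all signs and so assume $s(\alpha)>s(\beta)$. The first two triples force $s(q)=-1$ and $s(p)=1$. The next force $\{s(x),s(\bar x)\}=\{-1,1\}$. The last forbid three equal signs in a clause. □

**The experiments.** Let $\Theta=\{\theta,\eta\}$. Give $X\theta$ the **mass** $P_\theta(X)$, give $X\eta$ the mass $2P_\eta(X)$, and extend mass additively.

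Introduce a parameter $h_v$ for each variable $v$. For each triple $(v_1,v_2,v_3)$, introduce its own parameters $a,b,f,z_1,z_2$, and put
$$z_3=z_1+z_2,\quad(a_1,b_1)=(a,\,b+z_2),\quad(a_2,b_2)=(a+z_1,\,b),\quad(a_3,b_3)=(a,b).$$
The triple receives three experiments for each $i=1,2,3$, each with sample points $U,V,W$. The table lists the $\theta$-mass and $\eta$-mass of $U$ and $V$. The point $W$ takes what remains of the totals $(1,2)$.

| Experiment | $U$ | $V$ |
|---|---|---|
| $\mathbb L_i$ | $(h_{v_i}-z_i,\ h_{v_i}-z_i)$ | $(z_i,\ z_i)$ |
| $\mathbb S_i$ | $(a_i,\ b_i)$ | $(z_i,\ f)$ |
| $\mathbb T_i$ | $(a_i,\ b_i)$ | $(f,\ z_i)$ |

Call $\mathbb L_i$ a **connector** for $v_i$, and call the $\mathbb S_i$ and $\mathbb T_i$ **adders**. Let $A$ be $U\cup V$ in a connector for $\alpha$, and let $B$ be $U\cup V$ in a connector for $\beta$. Their likelihood functions are proportional.

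For a conditional $c=C|D$, the ratio of the masses of $C\cap D$ and $D$ is a rational function $g_c$ of the parameters. Choose rational values, in $(1/2,1)$ for the $h_v$ and in $(0,1/4)$ for the rest, so that

(G) two conditionals have equal values only if their rational functions are identical.

This takes polynomial time. Cross-multiplying gives polynomially many nonzero polynomials, say $N$, of degree at most two, none of which may vanish. Fix the parameters one at a time. At most two values of the next parameter make a given polynomial identically zero, so one of any $2N+1$ candidates will do.

All sample points now have positive masses. Let $\sqsubseteq$ be the ordering given by these likelihoods. Any Bayesian with a positive prior is a $\mathcal C$-agent.

**Lemma 5** *If $\mathcal C$ contains C5 and $A,B$ are not $\mathcal C$-evidentially equivalent, then the system has a solution with $s(\alpha)\ne s(\beta)$.*

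**Proof:** Take an agent who orders the hypotheses differently given $A$ and given $B$. Let $s(v)$ be the sign with which her ranking compares $(U\cup V)\theta$ to $(U\cup V)\eta$ in a connector for $v$. By (1), the choice of connector is irrelevant. By Lemma 1, $s(\alpha)\ne s(\beta)$.

Fix a triple. In $\mathbb L_i$, the likelihood of $V$ given $U\cup V$ is the same under both hypotheses. So by R2, $V\theta$ compares to $V\eta$ with sign $s(v_i)$. By (1), the event $V\theta$ of $\mathbb S_i$ compares to the event $V\eta$ of $\mathbb T_i$ with that same sign.

Now compare events given $\Delta$. By (1) and C5, events with the same $\theta$-mass and the same $\eta$-mass are tied. Let $M_i=U\cup V\theta$ in $\mathbb S_i$, and let $N_i=U\cup V\eta$ in $\mathbb T_i$. The two copies of $U$ are tied, so by C5, $M_i$ compares to $N_i$ with sign $s(v_i)$. Inspecting masses gives
$$N_3\sim N_1,\qquad M_1\sim N_2,\qquad M_2\sim M_3 .$$
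One thus passes from $N_3$ to $M_3$ by a step of sign $s(v_1)$ and a step of sign $s(v_2)$, while the overall comparison has sign $s(v_3)$. By transitivity, $s$ satisfies the triple. □

**Lemma 6** *If the system has a solution $s$ without zeros in which $s(\alpha)\ne s(\beta)$, then some agent satisfying all the axioms orders the hypotheses differently given $A$ and given $B$.*

**Proof:** For each triple, choose reals $t_i$ of sign $s(v_i)$ with $z_3t_3=z_1t_1+z_2t_2$. Hold all $\theta$-masses fixed, and let the $\eta$-masses vary with a real number $\varepsilon$ as follows.

- In the adders of the triple, replace each $z_i$ by $(1+\varepsilon t_i)z_i$. This respects $z_3=z_1+z_2$.
- In $\mathbb L_i$, multiply both $z_i$ and $h_{v_i}$ by $1+\varepsilon s(v_i)$.

The totals remain $(1,2)$. Let $p(c)$ be the value of a conditional $c$ at $\varepsilon=0$, and let $r(c)$ be its derivative there.

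If $c$ belongs to an adder and $g_c$ is a nonconstant function of $z_i$ alone, put $\delta(c)=r(c)/|t_i|$. There is at most one such $i$, because $z_1,z_2,z_3$ are pairwise linearly independent. In all other cases put $\delta(c)=r(c)$. The agent takes only $\emptyset$ to be null, and she orders conditionals lexicographically by $(p(c),\delta(c))$.

In a connector for $v$, the conditionals $\eta|U\cup V$ and $\theta|U\cup V$ have $p=1/2$, with $\delta=s(v)/4$ and $\delta=-s(v)/4$ respectively. So the agent orders the hypotheses oppositely given $A$ and given $B$.

Conditionals with $p=0$ or $p=1$ have $\delta=0$. Hence C1–C4 hold, and C7 follows from C3A and finiteness.

*Axioms C5, C6 and C6′.* Suppose each experiment $\mathbb E$ is given a constant $\kappa_{\mathbb E}>0$. The lexicographic order by $(p(c),\kappa_{\mathbb E}\,r(c))$ satisfies these three axioms, by the sum and product rules for derivatives and the positivity of $p$ on the links of chains.

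An instance of any of these axioms involves at most two experiments. So it suffices to show that, on any two experiments, the agent's order has this form for suitable constants. By (G), we need only consider conditionals with the same function $g$. Within one experiment they receive the same divisor, so any constant works there. Across two experiments there are three cases.

- *Two connectors, or two adders of one triple.* Conditionals with the same $g$ again receive the same divisor. Take both constants to be $1$.
- *An adder and an experiment of another triple.* They share no parameter, so a common $g$ is constant and no division occurs. Take both constants to be $1$.
- *An adder and the connector $\mathbb L_i$ of the same triple.* A common $g$ is a function of $z_i$ and $h_{v_i}$ that does not involve $h_{v_i}$. If it is nonconstant, then $\delta=r/|t_i|$ in the adder. If it is constant, the same equation holds because $r=0$ there: the four masses of $U$ and $V$ in an adder are linearly independent forms, so a conditional with constant $g$ does not depend on them. Take the constant $1/|t_i|$ for the adder and $1$ for the connector.

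*Axiom C0.* Each $H|\Delta$ has $\delta=0$ and the same $p$ in every experiment. It remains to show that pure conditionals with the same $g$ have the same $\delta$. Those in $\theta$ all have $\delta=0$.

Consider two in $\eta$. For such conditionals, $r$ is the derivative of $g$ under the stated variation of the parameters. If they belong to one experiment, or to adders of one triple, the variation and the divisor agree. Otherwise there are three possibilities:

- $g$ is constant, and both have $\delta=0$;
- they belong to an adder and to $\mathbb L_i$ of one triple, $g=G(z_i)$, and both have $\delta=s(v_i)z_iG'(z_i)$;
- they belong to two connectors for one variable $v$, $g=G(h_v)$, and both have $\delta=s(v)h_vG'(h_v)$.

Finally, suppose that $c$ is in $\theta$, $c'$ is in $\eta$, and $g_c=g_{c'}$. We need $\delta(c')=0$, which is clear if the function is constant. Otherwise both ratios of affine forms are in lowest terms, so their numerators and denominators agree up to one positive factor. Every parameter has coefficient $0$ or $\pm1$ in the mass of a pure event, so that factor is $1$.

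The constant term of a $\theta$-mass is $0$ or $1$, and that of an $\eta$-mass is $0$ or $2$. So the common denominator has constant term $0$, and the supposition of $c'$ excludes $W$. Since $g_{c'}$ is nonconstant, that supposition is $(U\cup V)\eta$. In an adder its mass would involve $b$, which occurs in no $\theta$-mass. Hence $c'$ belongs to a connector. There $U\eta$ and $V\eta$ are scaled by the same factor, so $\delta(c')=0$. □

**Proof of Theorem 4:** Part 1 follows from Theorem 1, since QLP requires only reachability tests in polynomially many graphs of polynomial size.

For part 2, suppose there are two hypotheses. An experiment whose algebra has $k$ outcomes has $k^2$ events, so an agent can be written as a table of polynomial size. Each axiom other than C7 mentions a bounded number of events. On a finite algebra, C7 says only that no $A|A$ lies strictly below $\Delta|\Delta$. A dissenting agent is therefore a polynomially checkable certificate of inequivalence, and the problem is in coNP.

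By Lemmas 4, 5 and 6, the outcomes $A$ and $B$ constructed above fail to be $\mathcal C$-evidentially equivalent exactly when the given instance is satisfiable. This proves coNP-hardness under the stated restrictions. □
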